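# THE SPECTRUM OF THE PATTERN FUNCTION ESTIMATOR IN QUANTUM HOMODYNE TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

*Abstract:* In ideal homodyne tomography, averaging pattern functions over $n$ observations gives an unbiased estimator of the leading $p\times p$ block of a density matrix. This paper determines the spectrum of that estimator for a fixed state as $n$ and $p$ grow. For every state, the estimator is consistent in spectral norm if and only if $p^{3/2}/n\to0$. When $p^{3/2}/n$ has a finite positive limit, its eigenvalues converge to those of an explicit deterministic compact operator. When $p/n\to0$, the rescaled eigenvalues of the error follow a law that is the same for all states and has fourth-power tails. In the consistent regime, for states with finite photon number moments of all orders that satisfy an eigenvalue gap condition, the squared spectral error is asymptotically normal. This yields asymptotically exact confidence balls.

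*Key words and phrases:* Confidence ball, density matrix, extreme eigenvalue, limiting spectral distribution, quantum tomography, random matrix, spectral norm.

## 1. Introduction

A state of light is an infinite density matrix $\rho$, and homodyne tomography is the standard way to learn it from experiments. Each entry of $\rho$ is the mean of a known function of one observation. Sample means therefore give an unbiased $p\times p$ estimator $\bar\rho$, on which many other estimators are built.

Wang and Xu (2015) studied this problem under the spectral norm. They proposed thresholding $\bar\rho$, arguing from the behavior of sample covariance matrices that $\bar\rho$ is inconsistent when $p$ grows with $n$. This raises a question that we have not found in the literature: *what does $\bar\rho$ converge to instead?* For sample covariance matrices the answer involves the ratio $p/n$, the Marchenko–Pastur law, Tracy–Widom fluctuations, and the phase transition of Baik, Ben Arous, and Péché (2005). We show that homodyne tomography differs in all four respects.

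- The critical ratio is $p^{3/2}/n$. When it tends to $\gamma\in(0,\infty)$, the limiting nonzero eigenvalues of $\bar\rho$ solve a quadratic eigenvalue problem $(\lambda^2-\lambda\rho-\gamma B)u=0$, where $B$ is an explicit function of $\rho$.
- For $p/n\to0$, the bulk of the error spectrum follows one heavy-tailed law, whatever the state.
- For $p^{3/2}/n\to0$, under a moment condition and a gap condition, the spectral error has Gaussian fluctuations.
- For the vacuum state there is no phase transition. The leading eigenvector of $\bar\rho$ keeps squared overlap above $1/2$ with the truth for every finite $\gamma$.

Earlier results on the spectral error of $\bar\rho$ are upper bounds. Gandhari et al. (2024) combined a pattern function estimate of Artiles, Gill, and Guță (2005) with the matrix Bernstein inequality. Their variance bound gives an error of order $p^{7/6}/\sqrt n$ up to a logarithm, and their simulations indicated that this is loose. Becker et al. (2024) gave related bounds. We obtain the exact order $p^{3/4}/\sqrt n$ and its constant for every state when $p\le n^{2-\epsilon}$. For finite-dimensional systems, Knips et al. (2015) and Acharya, Kypraios, and Guță (2019) described the least squares error by the semicircle law, under Pauli and covariant measurements respectively. That description fails for homodyne data.

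Section 2 recalls the model. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Brief Review on Homodyne Tomography

Let $\mathcal H=L^2(\mathbb R)$, with inner product linear in its second argument and with the Hermite functions $\psi_0,\psi_1,\dots$ as basis. A vector is called *finite* if it has finitely many nonzero coordinates. Let $\mathbf U$ and $\mathbf V$ be position and momentum, and define $\mathbf N$ by $2\mathbf N+1=\mathbf U^2+\mathbf V^2$, so that $\mathbf N\psi_j=j\psi_j$. Put
$$\mathbf X_\phi=\mathbf U\cos\phi+\mathbf V\sin\phi=e^{i\phi\mathbf N}\mathbf Ue^{-i\phi\mathbf N},\qquad u_\phi=e^{-i\phi\mathbf N}u .$$

A state is a semi-positive operator $\rho=\sum_i\lambda_iv_iv_i^*$ of unit trace. The observations $(x_k,\phi_k)$, $k\le n$, are independent copies of $(x,\phi)$. The phase $\phi$ is uniform on $[0,\pi)$, and $x$ has conditional density $g(x|\phi)=\sum_i\lambda_i|(v_i)_\phi(x)|^2$.

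Let $P_m$ be the projection onto the span of $\psi_0,\dots,\psi_{m-1}$. Write $Q_m=I-P_m$, $P=P_p$ and $\rho_p=P\rho P$. The pattern function estimator is
$$\bar\rho=\frac1n\sum_{k=1}^nF_k,\qquad F_k=F(x_k,\phi_k),\qquad F(x,\phi)=\frac12\int_{\mathbb R}|r|e^{irx}Pe^{-ir\mathbf X_\phi}P\,dr. \tag{2.1}$$
It satisfies $E\bar\rho=\rho_p$. For $j,\ell<p$ the entries of $F$ are $F_{j\ell}=f_{j\ell}(x)e^{i(j-\ell)\phi}$, where
$$f_{j\ell}=f_{\ell j}=(\psi_j\varphi_\ell)',\qquad j\le\ell. \tag{2.2}$$
Here $\varphi_\ell$ solves $y''=(x^2-2\ell-1)y$, has parity opposite to $\psi_\ell$, and satisfies $\psi_\ell\varphi_\ell'-\psi_\ell'\varphi_\ell=2$. See Leonhardt et al. (1996), whose normalization differs from ours by a factor $\pi$.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{(q)}$ for the spectral, Frobenius, trace and Schatten $q$-norms. For compact self-adjoint $A$, $\lambda_j^\pm(A)$ is the $j$th largest positive eigenvalue of $\pm A$, or zero if there are fewer than $j$. Throughout, $\rho$ is fixed, $n\to\infty$ and $p=p_n\to\infty$.

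## 3. The Spectrum of the Estimator

### 3.1. The noise operator

For finite $u,v$ define
$$\langle u,Bv\rangle=c_0\,E\big[\overline{u_\phi(x)}\,v_\phi(x)\big],\qquad c_0=\frac{2\sqrt2\,\pi}{3}. \tag{3.1}$$
Thus $B$ is $c_0$ times the phase average of $g(\mathbf X_\phi|\phi)$, an operator version of the unfiltered back-projection of classical tomography. Recall that a coherent state is a pure state whose vector is an eigenfunction of $x+\partial_x$.

**Proposition 1.** *For every state, $B$ is a semi-positive compact operator with $\|B\|_{(q)}<\infty$ for all $q>2$. Its eigenvalues $\beta_1\ge\beta_2\ge\cdots$ satisfy $0<\beta_1\le2\sqrt\pi/3$. The upper bound is attained if and only if $\rho$ is a coherent state.*

### 3.2. Extreme eigenvalues

Let $\gamma_n=p^{3/2}/n$.

**Theorem 1.** *Let $\rho$ be any state. The following limits hold in probability.*

*(a) If $p\le n^{2-\epsilon}$ for some $\epsilon>0$, then*
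$$\sup_j\big|\gamma_n^{-1/2}\lambda_j^\pm(\bar\rho-\rho_p)-\sqrt{\beta_j}\big|\to0 .$$
*In particular $\|\bar\rho-\rho_p\|=\{\sqrt{\beta_1}+o_P(1)\}\,p^{3/4}/\sqrt n$.*

*(b) Suppose $\gamma_n\to\gamma\in(0,\infty)$, and define on $\mathcal H\oplus\mathcal H$*
$$L_\gamma=\begin{pmatrix}\rho&(\gamma B)^{1/2}\\(\gamma B)^{1/2}&0\end{pmatrix}.$$
*Then $\sup_j|\lambda_j^\pm(\bar\rho)-\lambda_j^\pm(L_\gamma)|\to0$. Moreover, for all $u,v\in\mathcal H$ and continuous $f$,*
$$\langle u,f(\bar\rho)v\rangle\to\langle u\oplus0,f(L_\gamma)(v\oplus0)\rangle .$$

Eliminating the second coordinate shows that $\lambda\ne0$ is an eigenvalue of $L_\gamma$ exactly when $(\lambda^2-\lambda\rho-\gamma B)u=0$ for some $u\neq0$. By Proposition 1, the coherent states are exactly the states with the largest error constant.

The noise couples each eigenvector of $B$ to a random vector spread over photon numbers of order $p$. The second copy of $\mathcal H$ records these partners. A similar mechanism makes a vertex of large degree $d$ in a sparse random graph produce eigenvalues near $\pm\sqrt d$ (Krivelevich and Sudakov (2003)).

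**Corollary 1.** *Let $\rho$ be any state.*

*(a) $\|\bar\rho-\rho\|\to0$ in probability if and only if $p^{3/2}/n\to0$.*

*(b) Suppose $\liminf\gamma_n>0$ and $p\le n^{2-\epsilon}$. Then there is $c>0$ such that, with probability tending to one, every operator $T$ commuting with $\bar\rho$ satisfies $\|T-\rho\|\ge c$.*

Part (b) covers every correction that changes only the eigenvalues of $\bar\rho$. One example is the projection onto density matrices in Wang and Xu (2015, Section 3.4), if applied before thresholding. In this regime a step that changes the eigenvectors, as their thresholding does, is necessary.

### 3.3. Bulk eigenvalues

For $\eta>0$ consider the equations
$$a=\int_0^1\frac{2s\,ds}{as^2+\eta s+b},\qquad b=\int_0^1\frac{2s^3\,ds}{as^2+\eta s+b}. \tag{3.2}$$

**Theorem 2.** *For each $\eta>0$, (3.2) has a unique positive solution $(a,b)$. There is a unique symmetric probability measure $\mu$ with*
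$$\int\frac{t^2}{\eta^2+t^2}\,\mu(dt)=2ab\qquad\text{for all }\eta>0. \tag{3.3}$$
*It has variance $8/3$, and $\mu(t,\infty)\sim\frac49t^{-4}$ as $t\to\infty$.*

*If $\rho$ is any state and $p/n\to0$, the empirical distribution of the $p$ eigenvalues of $\sqrt{n/p}\,(\bar\rho-\rho_p)$ converges weakly in probability to $\mu$, and*
$$\|\bar\rho-\rho_p\|_*=\Big\{\int|t|\,\mu(dt)+o_P(1)\Big\}\frac{p^{3/2}}{\sqrt n}.$$

So the leading constant of the trace norm error does not depend on the state, while that of the spectral norm error does. The extreme eigenvalues exceed the bulk scale by a factor of order $p^{1/4}$.

### 3.4. Fluctuations and confidence balls

The next result uses two conditions.

**A1.** $\sum_jj^m\rho_{jj}<\infty$ for every $m$.

**A2.** $\beta_1>\beta_2$.

Let $u$ be a unit eigenvector of $B$ for $\beta_1$, and set
$$w(\phi)=\int g(x|\phi)|u_\phi(x)|^2dx,\qquad\tau^2=\pi\int_0^\pi w(\phi)^2d\phi .$$

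**Theorem 3.** *Under A1 and A2, if $p^{3/2}/n\to0$, then*
$$\frac{n\|\bar\rho-\rho_p\|^2-\beta_1p^{3/2}}{p}\ \Longrightarrow\ \mathcal N\Big(\frac52,\ \tau^2\Big).$$

The mean $5/2$ comes from the bulk and is the same for all such states. The other two parameters can be estimated accurately enough for inference. Let $\hat\beta$ be the largest eigenvalue of $\hat B=n^{-1}p^{-3/2}\sum_kF_k^2$, let $\hat u$ be a corresponding unit eigenvector, and put $\hat\tau=p^{-1}\|n^{-1}\sum_kF_k\hat u\hat u^*F_k\|_F$.

**Corollary 2.** *Under the conditions of Theorem 3, with $z_\alpha$ the upper $\alpha$ quantile of $\mathcal N(0,1)$,*
$$\Pr\Big\{n\|\bar\rho-\rho_p\|^2\le\hat\beta p^{3/2}+\big(\tfrac52+z_\alpha\hat\tau\big)p\Big\}\to1-\alpha .$$

Under A1, $\|\rho-\rho_p\|$ decays faster than any power of $p$. Hence $\rho$ may replace $\rho_p$ in both statements when $n$ is at most a power of $p$.

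## 4. Examples

Consider the thermal state, the diagonal matrix with $\rho_{jj}=(1-\vartheta)\vartheta^j$ and $0\le\vartheta<1$. Then $B$ is diagonal, and Mehler's formula (A.1) gives
$$\sum_{j\ge0}B_{jj}s^j=\frac{2\sqrt\pi}{3}\Big\{\frac{1-\vartheta}{(1-s)(1-\vartheta s)}\Big\}^{1/2}.$$
Comparison with $(1-s)^{-1}$ shows that $B_{jj}<B_{00}$ for $j\ge1$. So A1 and A2 hold, with $\beta_1=\frac23\sqrt{\pi(1-\vartheta)}$ and $\tau^2=\pi(1-\vartheta)/2$.

The vacuum is the case $\vartheta=0$, where $\beta_{j+1}=\frac{2\sqrt\pi}3\binom{2j}j4^{-j}$. If $\gamma_n\to\gamma\in(0,\infty)$, the limiting nonzero eigenvalues of $\bar\rho$ are
$$\lambda_\pm=\tfrac12\pm\sqrt{\tfrac14+\gamma\beta_1}\qquad\text{and}\qquad\pm\sqrt{\gamma\beta_j},\quad j\ge2 .$$
The squared overlap of the leading eigenvector with $\psi_0$ tends to $\lambda_+/(2\lambda_+-1)$. This decreases smoothly from $1$ to $1/2$ as $\gamma$ grows.

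In Table 1 of Wang and Xu (2015), the error of $\bar\rho$ grows by factors between 1.55 and 1.63 when $p$ goes from 128 to 256. The covariance analogy suggests $\sqrt2\approx1.41$. The expression $(\beta_1p^{3/2}+5p/2)^{1/2}$ with $\vartheta=1/2$ gives 1.63. This comparison is only informal, because their simulation keeps just the real part of $F$.

## 5. Concluding Remarks

The error of the pattern function estimator has two scales. Its extreme eigenvalues are governed by the back-projection $B$ of the state, and its bulk by the single law $\mu$. The two scales meet in Theorem 3, where the bulk supplies the second-order term.

Our limits are for a fixed state of one mode, with ideal detectors and uniform phases. They are not claimed to be uniform in the state. We have not treated detector losses, the bulk when $p/n$ has a positive limit, or the fluctuations when $\beta_1$ is a multiple eigenvalue.

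## Appendix: Proofs

Write
$$Z=F-\rho_p,\qquad W=n^{-1/2}\sum_kZ_k=\sqrt n(\bar\rho-\rho_p),\qquad H=p^{-3/4}W .$$
Constants $C$ do not depend on $n$ or $p$. Both $F$ and $g$ are invariant under $(x,\phi)\mapsto(-x,\phi+\pi)$, so we take $\phi$ uniform on $[0,2\pi)$ when using Fourier series.

Let $\chi_A(r,\phi)=\operatorname{Tr}(Ae^{-ir\mathbf X_\phi})$. We view it as a function on the plane, with area element $|r|\,dr\,d\phi$ for $r\in\mathbb R$ and $\phi\in[0,\pi)$. The Plancherel identity for Weyl operators states that $\|\chi_A\|_{L^2}^2=2\pi\|A\|_F^2$ (Holevo (1982)).

### A.1. Pattern functions

Let $R=4\sqrt p$, $K(y)=\frac12\int_{-R}^R|r|e^{iry}dr$ and $F^0=PK(x-\mathbf X_\phi)P$. Note that $\int K^2=\pi R^3/3$.

**Lemma 1.** *Uniformly in $(x,\phi)$ and $1\le m\le p$,*
$$\|F-F^0\|_F\le Ce^{-p/4},\qquad\|F\psi_j\|\le Cp^{3/4},\qquad\|FP_m\|_F^2\le Cp^{3/2}m^{1/2}.$$
*In particular $\|F\|_F\le Cp$ and $|f_{j\ell}|\le C(1+j+\ell)$. Moreover, for every $A$,*
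$$\int_0^\pi\!\!\int|\operatorname{Tr}(AF)|^2dx\,d\phi\le C\sqrt p\,\|A\|_F^2 .$$

*Proof.* Mehler's formula is
$$\sum_js^j\psi_j(y)^2=\{\pi(1-s^2)\}^{-1/2}e^{-y^2(1-s)/(1+s)}. \tag{A.1}$$
Taking $s=1-1/(2m)$ gives $\sum_{j<m}\psi_j^2\le C\sqrt m$. Taking $s=1/2$ gives $\sum_{j<p}\psi_j(y)^2\le2^pe^{-y^2/3}$.

The operator $e^{-ir\mathbf U}$ translates $\mathbf V$ by $r$, and $P$ commutes with $e^{i\phi\mathbf N}$. Splitting according to whether $|\mathbf V|\ge|r|/2$, we get
$$\|Pe^{-ir\mathbf X_\phi}P\|_F\le2\|1(|\mathbf V|\ge|r|/2)P\|_F\le C2^{p/2}e^{-r^2/24}. \tag{A.2}$$
Integration over $|r|>R$ proves the first bound. The next two follow from $\|F^0\psi_j\|^2\le\int K(x-y)^2\psi_j(y)^2dy$, using $|\psi_j|\le1$ and the bound on $\sum_{j<m}\psi_j^2$.

By Plancherel's theorem in $x$, the last integral in the lemma equals $\frac\pi2\iint r^2|\chi_{PAP}|^2dr\,d\phi$. The part $|r|\le R$ is at most $\pi^2R\|A\|_F^2$, and (A.2) handles the rest. ∎

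Put $\kappa_\ell=\sqrt{2\ell+1}$ and $\theta_\ell=\kappa_\ell x-\ell\pi/2$. The next lemma is the semiclassical approximation of Leonhardt et al. (1996), in the form we need.

**Lemma 2.** *The following hold uniformly for bounded $x$.*

*(a) For finite $u$, as $\ell\to\infty$ with $\ell<p$,*
$$\langle\psi_\ell,Fu\rangle=(2\pi\kappa_\ell)^{1/2}e^{i\ell\phi}\{u_\phi(x)\cos\theta_\ell+o(1)\}.$$

*(b) For fixed $\epsilon>0$, uniformly in $\epsilon p\le j,\ell<p$,*
$$f_{j\ell}(x)=\frac{(\kappa_j+\kappa_\ell)\cos(\theta_j+\theta_\ell)+|\kappa_j-\kappa_\ell|\cos(\theta_j-\theta_\ell)}{\sqrt{\kappa_j\kappa_\ell}}+o(1).$$

*Proof.* Both $\psi_\ell$ and $\varphi_\ell$ solve $y''+\kappa_\ell^2y=x^2y$. By variation of constants and Gronwall's inequality, the right side changes the vector $(y,y'/\kappa_\ell)$ by a relative amount $O(1/\kappa_\ell)$ on bounded sets. The values at zero are determined by Stirling's formula, parity and the Wronskian. This gives
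$$(\psi_\ell,\psi_\ell'/\kappa_\ell)=\sqrt{2/(\pi\kappa_\ell)}\,\{(\cos\theta_\ell,-\sin\theta_\ell)+o(1)\},$$
$$(\varphi_\ell,\varphi_\ell'/\kappa_\ell)=\sqrt{2\pi/\kappa_\ell}\,\{(\sin\theta_\ell,\cos\theta_\ell)+o(1)\}.$$
Substitute these in (2.2). ∎

### A.2. Extreme eigenvalues

**Proof of Proposition 1.** Let $\operatorname{Op}(f)=\iint f(r,\phi)e^{-ir\mathbf X_\phi}|r|\,dr\,d\phi$. This map is bounded from $L^1$ to the bounded operators and from $L^2$ to the Hilbert–Schmidt operators. By interpolation, $\|\operatorname{Op}(f)\|_{(q)}\le C\|f\|_{L^{q'}}$ for $2<q<\infty$, where $1/q+1/q'=1$.

Parseval's identity in $x$ turns (3.1) into
$$B=\frac{\sqrt2}{3\pi}\operatorname{Op}\big(\overline{\chi_\rho}/|r|\big). \tag{A.3}$$
The function $\chi_\rho/|r|$ lies in $L^{q'}$. Near the origin this follows from $|\chi_\rho|\le1$, and elsewhere from $\chi_\rho\in L^2$ and Hölder's inequality. So $\|B\|_{(q)}<\infty$.

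For unit vectors $u,v$, expand
$$u(x)v(y)=\sum_{j,m}a_{jm}\,\psi_j\Big(\frac{x+y}{\sqrt2}\Big)\psi_m\Big(\frac{x-y}{\sqrt2}\Big).$$
The two-dimensional oscillator is rotation invariant, so $u_\phi(x)v_\phi(x)=\sum a_{jm}e^{-i(j+m)\phi}\psi_j(\sqrt2x)\psi_m(0)$. Only even $m$ contribute. Orthogonality gives, first for finite vectors and then by continuity,
$$\frac1\pi\int_0^\pi\!\!\int|u_\phi v_\phi|^2dx\,d\phi=\frac1{\sqrt2}\sum_{j,m}|a_{jm}|^2\psi_m(0)^2\le\frac1{\sqrt{2\pi}}.$$
(This tensor product device follows Hundertmark and Zharnitsky (2006).) Averaging over the eigenvectors $v$ of $\rho$ yields $\beta_1\le c_0/\sqrt{2\pi}=2\sqrt\pi/3$.

Since $\psi_m(0)^2<\psi_0(0)^2$ for $m\ge1$, equality in the display holds exactly when $a_{jm}=0$ for all $m\ge1$. This says that $(x+\partial_x-y-\partial_y)u(x)v(y)=0$, or that $u$ and $v$ are eigenfunctions of $x+\partial_x$ with the same eigenvalue. Those eigenspaces are one-dimensional, which gives the equality case.

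Finally, if $\rho v=\lambda v$ with $\lambda>0$ and $\|v\|=1$, then $g\ge\lambda|v_\phi|^2$. Hence $\langle v,Bv\rangle>0$. ∎

**Lemma 3.** *Suppose $p\le n^{2-\epsilon}$. Then $E\|H\|^q=O(1)$ for every $q>0$, and $p^{-3/2}EF^2\to B$ in spectral norm. In addition:*

*(H1) $\langle u,Hv\rangle\to0$ and $\langle Hu,Hv\rangle\to\langle u,Bv\rangle$ in probability, for all $u,v\in\mathcal H$;*

*(H2) $\lim_{m\to\infty}\limsup_nE\|Q_mHQ_m\|=0$.*

*Proof.* We have $F^2\preceq2PK(x-\mathbf X_\phi)^2P+2(F-F^0)^2$. The probability density $K^2/\int K^2$ has Fourier transform $\omega(r/R)$ for a fixed characteristic function $\omega$. So $p^{-3/2}EK(x-\mathbf X_\phi)^2$ is a constant multiple of $\operatorname{Op}(\omega(r/R)\overline{\chi_\rho}/|r|)$. By dominated convergence, it tends to a constant multiple of $B$ in every Schatten norm of index above 2. Thus, for $q>4$ and $m\ge0$,
$$\limsup_np^{-3/2}\|Q_mE[F^2]Q_m\|_{(q/2)}\le C\|Q_mBQ_m\|_{(q/2)}. \tag{A.4}$$

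The noncommutative Rosenthal inequality (Junge and Xu (2003)) states that, for independent centered Hermitian matrices $Y_k$ and $q\ge2$,
$$E\Big\|\sum Y_k\Big\|_{(q)}^q\le C_q\Big\{\Big\|\sum EY_k^2\Big\|_{(q/2)}^{q/2}+\sum E\|Y_k\|_{(q)}^q\Big\},$$
where $C_q$ is free of the dimension. Take $Y_k=p^{-3/4}n^{-1/2}Q_mZ_kQ_m$. Then $\sum EY_k^2\preceq p^{-3/2}Q_mE[F^2]Q_m$. By Lemma 1 the last sum is $O(n^{1-\epsilon q/4})$, which vanishes for large $q$. Together with (A.4), this proves (H2). The case $m=0$ gives the moment bound.

By the moment bound, it suffices to prove (H1) for finite $u,v$. Then $\langle u,Wv\rangle$ has bounded variance, which gives the first limit. For the second, summation by parts shows that
$$\sum_{\ell<p}\kappa_\ell e^{it\kappa_\ell}e^{i\ell s}=O(p)\qquad\text{for fixed real }t\text{ and }s\notin2\pi\mathbb Z,$$
because $\kappa_\ell e^{it\kappa_\ell}$ has bounded increments. Also $\sum_{\ell<p}\pi\kappa_\ell\sim c_0p^{3/2}$. Lemma 2(a) therefore gives, almost surely,
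$$p^{-3/2}\langle Fu,Fv\rangle\to c_0\overline{u_\phi(x)}v_\phi(x),\qquad p^{-3/2}\langle F_1u,F_2v\rangle\to0 .$$
Both quantities are bounded by Lemma 1, and replacing $F$ by $Z$ does not affect the limits. Hence $E\langle Hu,Hv\rangle\to\langle u,Bv\rangle$, and
$$\operatorname{Var}\langle Hu,Hv\rangle\le C/n+2p^{-3}E|\langle Z_1u,Z_2v\rangle|^2\to0 .$$

We have also shown that the semi-positive operators $p^{-3/2}EF^2$ converge to $B$ entrywise. By (A.4) they converge in norm. ∎

**Lemma 4.** *Let random compact self-adjoint operators $H$ satisfy (H1) and (H2) for some compact $B\succeq0$. Let $A$ be compact and self-adjoint, and put*
$$L=\begin{pmatrix}A&B^{1/2}\\B^{1/2}&0\end{pmatrix}.$$
*Then the conclusions of Theorem 1(b) hold with $A+H$ and $L$ in place of $\bar\rho$ and $L_\gamma$.*

*Proof.* Fix $m$. Let $A_m=P_mAP_m$ and $B_m=P_mBP_m$, and form $L_m$ from them. By (H1), $P_mHP_m\to0$, and $Y=Q_mHP_m$ satisfies $Y^*Y\to B_m$.

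Write $Y=J(Y^*Y)^{1/2}$, where $J$ is an isometry from the range of $P_m$ into that of $Q_m$. Put $T_m=A_m+JB_m^{1/2}+B_m^{1/2}J^*$. Then
$$\|A+H-T_m\|\le\|A-A_m\|+\|Q_mHQ_m\|+o_P(1).$$
The isometry $u\oplus v\mapsto u+Jv$, defined on two copies of the range of $P_m$, intertwines $L_m$ and $T_m$. Both operators vanish on the respective orthogonal complements. Also $\|L_m-L\|\to0$.

Let $n\to\infty$ and then $m\to\infty$. Weyl's inequality gives the convergence of eigenvalues. The second conclusion follows for polynomial $f$ and finite $u,v$, and then in general by approximation. ∎

**Proof of Theorem 1.** We have $\bar\rho=\rho_p+\sqrt{\gamma_n}H$ and $\|\rho_p-\rho\|\to0$. For (a), apply Lemma 4 with $A=0$. For (b), apply it with $A=\rho$ to $\sqrt\gamma H$ and $\gamma B$. ∎

**Proof of Corollary 1.** Sufficiency in (a) follows from Theorem 1(a). Suppose instead that $\gamma_n\ge\gamma>0$ along a subsequence. The compression of $\bar\rho-\rho$ to the first $\lfloor(\gamma n)^{2/3}\rfloor$ coordinates then has norm tending to $\sqrt{\gamma\beta_1}>0$.

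For (b), take a unit vector $v$ with $\rho v=\lambda v$ and $\lambda>0$. By (H1) and the compactness of $\rho$, $\|\rho Hv\|\to0$ in probability. Hence
$$\|(\bar\rho\rho-\rho\bar\rho)v\|=\sqrt{\gamma_n}\,\{\lambda\langle v,Bv\rangle^{1/2}+o_P(1)\}.$$
If $T$ commutes with $\bar\rho$, the left side is at most $2\|\bar\rho\|\|T-\rho\|$. Since $\|\bar\rho\|\le1+\sqrt{\gamma_n}\{\sqrt{\beta_1}+o_P(1)\}$, the claim follows. ∎

### A.3. Bulk eigenvalues

Call a function *simple* if it has the form $\sum_{|d|\le M}g_d(x)e^{-id\phi}$, with each $g_d$ bounded and compactly supported.

Every conditional density is an $L^1$ limit of simple conditional densities. To see this, truncate it in height and in $x$, spread the missing mass uniformly on $[-1,1]$, and take Fejér means in $\phi$. These densities need not come from states. When we sample from one, $Z$ means $F-EF$.

Fix $\epsilon\in(0,1)$, and let a superscript $\epsilon$ denote compression to the indices $\epsilon p\le\ell<p$. Let $D(h)$ be the diagonal matrix with entries $h((\ell+1)/p)$, and define
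$$\mathcal S(A)=p^{-1}E[Z^\epsilon AZ^\epsilon],\qquad(Sh)(t)=\int_\epsilon^1\big(\sqrt{t/s}+\sqrt{s/t}\big)h(s)\,ds .$$

**Lemma 5.** *(a) For a simple conditional density and $h\in C[\epsilon,1]$, $\|\mathcal S(D^\epsilon(h))-D^\epsilon(Sh)\|\to0$.*

*(b) For every state, $\|EZ^2-pD(h_*)\|_*=o(p^2)$, where $h_*(t)=2\sqrt t+2/(3\sqrt t)$.*

*Proof.* (a) By Lemma 2(b), $EF^\epsilon$ has bounded entries, and its bandwidth is at most $M$. So the centering is negligible.

With $d=j-j'$ we have $E[F_{j\ell}F_{\ell j'}]=\int g_df_{j\ell}f_{j'\ell}\,dx$. This is bounded, and it vanishes for $|d|>M$. For $|d|\le M$ we have $\theta_{j'}=\theta_j+d\pi/2+o(1)$. By Lemma 2(b), $f_{j\ell}f_{j'\ell}$ then equals
$$(\kappa_j/\kappa_\ell+\kappa_\ell/\kappa_j)\cos(d\pi/2)+o(1)$$
plus bounded multiples of $e^{\pm isx}$ with $s\in\{2\kappa_j,\,2\kappa_\ell,\,2(\kappa_j\pm\kappa_\ell)\}$.

If $|j-\ell|\ge p^{3/4}$, all these frequencies diverge, and the Riemann–Lebesgue lemma removes the oscillating terms uniformly. The other $O(p^{3/4})$ values of $\ell$ are negligible. Finally $\int g_d=1(d=0)$, because $g(\cdot|\phi)$ has unit mass for every $\phi$. Summing over $\ell$ gives uniform convergence of the entries, which suffices for banded matrices.

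(b) By Lemma 1, changing the density by $\delta$ in $L^1$ changes $EF^2$ by $O(\delta p^2)$ in trace norm. The same lemma gives $\|F^2-(F^\epsilon)^2\|_*\le C\epsilon^{1/4}p^2$ for large $p$. Apply (a) with $h=1$ and let $\delta,\epsilon\to0$. Since $S1\to h_*$ in $L^1(0,1)$, the claim follows. ∎

**Proof of Theorem 2.** In Steps 1 and 2 the density is simple.

*Step 1: Gaussian replacement.* We use Lindeberg's method as in Chatterjee (2006). Let $Y_k=Z_k^\epsilon/\sqrt{np}$, so that $\|Y_k\|_F\le C\sqrt{p/n}$. For nonreal $z$ put $\Psi(A)=p^{-1}\operatorname{Tr}(z-A)^{-1}$. For $m=2,3$, its $m$th derivative in direction $Y$ is at most $C_zp^{-1}\|Y\|_F^m$.

Replace the $Y_k$ one at a time by Gaussian Hermitian matrices with the same covariance. This changes $E\Psi(\sum Y_k)$ by $O(\sqrt{p/n})$ in total. The Efron–Stein inequality gives $\operatorname{Var}\Psi(\sum Y_k)=O(p^{-3/2}+n^{-1})$, where the last bound of Lemma 1 controls the linear term. So it suffices to find the limit of the mean spectral distribution of the Gaussian sum $\Gamma$.

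*Step 2: the Gaussian limit.* We have $E\Gamma A\Gamma=\mathcal S(A)$. By Lemmas 5 and 1,
$$\sigma^2:=\|\mathcal S(I)\|=O(1),\qquad v^2:=\sup_{\|A\|_F\le1}E|\operatorname{Tr}A\Gamma|^2=O(p^{-1/2}).$$
Define $M_0=I$ and $M_{m+1}=\sum_{i=0}^m\mathcal S(M_i)M_{m-i}$. These are the matrix-valued even moments of the free model of $\Gamma$, a self-adjoint operator with norm at most $2\sigma$ and vanishing odd moments. With $\operatorname{tr}$ the normalized trace, Theorem 2.7 of Bandeira, Boedihardjo, and van Handel (2023) states that
$$\big|(E\operatorname{tr}\Gamma^{2m})^{1/2m}-(\operatorname{tr}M_m)^{1/2m}\big|\le2m^{3/4}(v\sigma)^{1/2}.$$
Here the right side tends to zero.

By Lemma 5(a) and induction, $\|M_m-D^\epsilon(h_m)\|\to0$, where $h_0=1$ and $h_{m+1}=\sum_{i=0}^m(Sh_i)h_{m-i}$. As limits of diagonal entries of $M_m$, the numbers $h_m(t)$ are the even moments of a symmetric law $\nu_t$ on a fixed compact interval. So the spectral distribution of the $p\times p$ matrix $W^\epsilon/\sqrt p$ converges in probability to $\mu_\epsilon=\epsilon\delta_0+\int_\epsilon^1\nu_t\,dt$.

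Let $G(t)=\int\eta(\eta^2+y^2)^{-1}\nu_t(dy)$. For large $\eta$ this equals $\sum_m(-1)^mh_m(t)\eta^{-2m-1}$, and the recursion gives $G=1/(\eta+SG)$. By analyticity this holds for all $\eta>0$. It is the usual equation for a variance profile (Shlyakhtenko (1996)), and here it reads
$$G(t)=\frac1{\eta+a_\epsilon\sqrt t+b_\epsilon/\sqrt t},\qquad a_\epsilon=\int_\epsilon^1\frac{G(t)}{\sqrt t}\,dt,\qquad b_\epsilon=\int_\epsilon^1G(t)\sqrt t\,dt. \tag{A.5}$$
Clearing the denominator and integrating in $t$ gives $\int y^2(\eta^2+y^2)^{-1}\mu_\epsilon(dy)=2a_\epsilon b_\epsilon$.

*Step 3: removing the approximations.* Couple each true observation with one from a simple density, so that they differ with probability at most $\delta$. The two normalized sums satisfy $E\|W-\widetilde W\|_F^2\le C\delta p^2$. Hence the expected cubed Lévy distance between their spectral distributions, after scaling by $\sqrt p$, is $O(\delta)$. Compression is a perturbation of rank at most $2\epsilon p+2$, so it costs at most $2\epsilon+o(1)$ in that distance. For both inequalities see Bai and Silverstein (2010, Appendix A).

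Since $\mu_\epsilon$ does not depend on the simple density, we may let $\delta\to0$. With probability tending to one, the spectral distribution of $W/\sqrt p$ is then within $3\epsilon$ of $\mu_\epsilon$. So $(\mu_\epsilon)$ is Cauchy as $\epsilon\to0$, and its limit $\mu$ is the limiting spectral distribution. The trace norm statement follows by uniform integrability, since $E\|W\|_F^2\le Cp^2$.

Because $G\le1/\eta$, the pairs $(a_\epsilon,b_\epsilon)$ are bounded. By dominated convergence and the substitution $t=s^2$, every limit point is a positive solution of (3.2).

Suppose there were two positive solutions, and let $\theta>1$ be the largest of the four ratios $a/a'$, $a'/a$, $b/b'$, $b'/b$. Since $\eta>0$, the ratio of the two denominators in (3.2) lies strictly between $1/\theta$ and $\theta$ for $s>0$. Then all four ratios are below $\theta$, a contradiction. This proves uniqueness and (3.3). By Stieltjes inversion, (3.3) determines a symmetric law.

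*Step 4: variance and tails.* Put $y=\eta^2$, $\tilde a=\eta a$, $\tilde b=\eta b$ and $\Delta(s)=\tilde as^2+\tilde b$. By (3.2), $\tilde a\le2$, $\tilde b\le2/3$, and $(\tilde a,\tilde b)\to(2,2/3)$ as $y\to\infty$. Moreover,
$$y\big(\tfrac23-\tilde b\big)=\int_0^1\frac{2s^2\Delta\,ds}{s+\Delta/y}\to\frac53,\qquad y(2-\tilde a)=\int_0^1\frac{2\Delta\,ds}{s+\Delta/y}=\frac43\log y+c_1+o(1).$$
The last step uses $s+\tilde b/y\le s+\Delta/y\le(1+2/y)(s+\tilde b/y)$. Now (3.3) gives $\int t^2\mu(dt)=8/3$ and
$$T(y):=\int\frac{yt^4}{y+t^2}\,\mu(dt)=y\big(\tfrac83-2\tilde a\tilde b\big)=\frac{16}9\log y+c_2+o(1).$$
Since $T$ is concave, $T'(y)=\int t^6(y+t^2)^{-2}\mu(dt)\sim16/(9y)$.

Karamata's theorem states that, for nondecreasing $U$ on $[0,\infty)$, $\int(y+s)^{-2}dU(s)\sim c/y$ implies $U(y)\sim cy$ (Bingham, Goldie, and Teugels (1987, Theorem 1.7.4)). Thus $\int_{t^2\le y}t^6\mu(dt)\sim16y/9$. Integration by parts gives $\mu(t^2>y)\sim\frac89y^{-2}$, and symmetry completes the proof. ∎

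### A.4. Fluctuations

**Proof of Theorem 3.** Write $\beta=\beta_1$, $\xi=Zu$, $\Sigma=E\xi\xi^*$, $\Pi=I-uu^*$ and $\zeta=\Pi W^2u$. Recall that a vector is a Schwartz function exactly when its coordinates decay faster than any power.

*Step 1: regularity.* By A1 and $|\rho_{j\ell}|^2\le\rho_{jj}\rho_{\ell\ell}$, the entries of $\rho$ decay faster than any power of $j+\ell$. So
$$g(x|\phi)=\sum_{j,\ell}\rho_{j\ell}\psi_j(x)\psi_\ell(x)e^{-i(j-\ell)\phi}$$
is bounded and is a uniform limit of simple functions. Also $\chi_\rho$ decays faster than any power of $|r|$, and the Fourier coefficients $g_d$ of $g$ have $L^1$ norms decaying faster than any power of $|d|$.

We have $B_{j\ell}=c_0\int g_{j-\ell}\psi_j\psi_\ell$. The classical bound $|\psi_j|\le C(1+j)^{-1/12}$ (Szegő (1975)) therefore gives
$$|B_{j\ell}|\le C_m(1+j)^{-1/12}(1+|j-\ell|)^{-m}\qquad\text{for every }m.$$
Hence $B$ preserves Schwartz functions. Each iteration of $u=Bu/\beta$ gains a factor $(1+j)^{-1/12}$, so $u$ is Schwartz.

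For fixed Schwartz $v,v'$, Lemma 1 now yields
$$\|Z\|_F\le Cp,\quad\|Zv\|\le Cp^{3/4},\quad|\langle v,Zv'\rangle|\le C,\quad E|\operatorname{Tr}AZ|^2\le C\sqrt p\,\|A\|_F^2. \tag{A.6}$$
In particular $\|\Sigma\|\le C\sqrt p$.

*Step 2: the mean.* We show that
$$\|E[Z^2]u-\beta p^{3/2}u\|=o(p). \tag{A.7}$$
Let $\kappa=\sqrt{2p}$, $P^{(r)}=e^{-ir\mathbf X_\phi}Pe^{ir\mathbf X_\phi}$ and $\Lambda_t=\int|r||t-r|P^{(r)}dr$. Squaring (2.1) gives
$$E[F^2]u=\frac1{4\pi}P\int_0^\pi\!\!\int\overline{\chi_\rho(t,\phi)}\,\Lambda_te^{-it\mathbf X_\phi}Pu\,dt\,d\phi .$$
We claim that, for Schwartz $v$,
$$\big\|(\Lambda_t-\tfrac23\kappa^3)v\big\|\le C\kappa^2(1+|t|)^3\|(\mathbf N+1)^4v\|, \tag{A.8}$$
and that the left side is $o(\kappa^2)$ for fixed $t$, $\phi$ and $v$.

Granting the claim, note that $\|(\mathbf N+1)^4e^{-it\mathbf X_\phi}v\|\le C(1+|t|)^8\|(\mathbf N+1)^4v\|$ and $(\mathbf N+1)^4(Pu-u)\to0$. Dominated convergence and (A.3) then give $E[F^2]u=p^{3/2}PBPu+o(p)$. This implies (A.7), because $\|Pu-u\|=o(p^{-1/2})$ and $EZ^2=EF^2-\rho_p^2$.

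To prove the claim, rotate to $\phi=0$. Then $P^{(r)}=1(\mathbf M_r<\kappa^2-r^2)$, where $\mathbf M_r=2\mathbf N+1+2r\mathbf V$. Write $r=\pm(\kappa+s)$ with $s>-\kappa$. Markov's inequality for $\mathbf M_r$ gives
$$\|\{P^{(r)}-1(s<0)\}v\|\le\min\Big\{\|v\|,\ \frac{\|\mathbf M_r^4v\|}{|\kappa^2-r^2|^4}\Big\}\le\frac{C\|(\mathbf N+1)^4v\|}{(1+|s|)^4}.$$
Also $|r||t-r|\le\kappa^2(1+|s|)^2(1+|t|)$ and $\int_{-\kappa}^\kappa|r||t-r|\,dr=\frac23\kappa^3+O(|t|^3)$. These bounds prove (A.8).

For fixed $s$, $(\mathbf M_r+r^2-\kappa^2)/(2\kappa)$ converges to $\pm\mathbf V+s$ on the Schwartz space, which is a common core. This implies strong resolvent convergence. The limit has no eigenvalues, so $P^{(r)}\to1(\pm\mathbf V+s<0)$ strongly (Reed and Simon (1980, Theorems VIII.24 and VIII.25)). By dominated convergence,
$$\kappa^{-2}(\Lambda_t-\tfrac23\kappa^3)v\to\sum_\pm\int\{1(\pm\mathbf V+s<0)-1(s<0)\}v\,ds=-\mathbf Vv+\mathbf Vv=0 .$$

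*Step 3: the Gaussian term.* Let $w_d=E[e^{id\phi}w(\phi)]$. Define the $p\times p$ matrix $T$ by
$$T_{\ell\ell'}=\pi\sqrt{\kappa_\ell\kappa_{\ell'}}\cos(d\pi/2)\,w_d,\qquad d=\ell-\ell'.$$
We claim that
$$\|\Sigma-T\|+\|E\xi\xi^{\top}\|=o(\sqrt p). \tag{A.9}$$

Centering contributes $O(1)$, so we may replace $\xi$ by $Fu$. Each of the three matrices is then linear in $g$ and quadratic in $u$, with norm at most $C\sqrt p\,\|g\|_\infty\|u\|^2$. This follows from Lemma 1 and, for $T$, from bounding a Toeplitz matrix by the supremum of its symbol. So it suffices to treat simple $g$ and finite $u$.

In that case $E\xi\xi^\top$ has only finitely many nonzero entries, and $\Sigma$ and $T$ are banded. Lemma 2(a) and the Riemann–Lebesgue lemma give $\Sigma_{\ell\ell'}-T_{\ell\ell'}=o(\kappa_\ell)$ within the band. This proves (A.9).

Since $w$ has period $\pi$, $w_d=0$ for odd $d$. Also $w_0=\beta/c_0$ and $\sum_{\ell<p}\kappa_\ell^2=p^2$. Hence
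$$p^{-2}\|\Sigma\|_F^2\to\pi^2\sum_d|w_d|^2=\tau^2>0,\qquad\max_{\ell<p}\big|\Sigma_{\ell\ell}-\tfrac32\beta\sqrt\ell\big|=o(\sqrt p). \tag{A.10}$$

Now put $h_{kk'}=\operatorname{Re}\langle\xi_k,\xi_{k'}\rangle$, so that
$$\|Wu\|^2=\frac1n\sum_k\|\xi_k\|^2+\frac2n\sum_{k<k'}h_{kk'}.$$
By (A.6) and (A.7), the first term is $\beta p^{3/2}+o_P(p)$.

Theorem 1 of Hall (1984) states that the degenerate U-statistic $\sum_{k<k'}h_{kk'}$ is asymptotically normal with variance $n^2Eh_{12}^2/2$, provided that
$$E\big[E(h_{13}h_{23}\mid\xi_1,\xi_2)^2\big]+n^{-1}Eh_{12}^4=o\big((Eh_{12}^2)^2\big).$$
Here $Eh_{12}^2=\frac12(\|\Sigma\|_F^2+\|E\xi\xi^\top\|_F^2)\sim\tau^2p^2/2$. The first term on the left is the trace of the fourth power of the covariance of $\xi$ in $\mathbb R^{2p}$, which is $O(p^3)$. The second is $O(p^5/n)$, since $|h_{12}|\le Cp^{3/2}$. Thus
$$p^{-1}\big(\|Wu\|^2-\beta p^{3/2}\big)\Longrightarrow\mathcal N(0,\tau^2). \tag{A.11}$$

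*Step 4: negligible terms.* Let $\zeta'=n^{-1}\sum_{k\ne k'}Z_k\xi_{k'}$. For fixed Schwartz $v$ we show that
$$\|\zeta-\zeta'\|=O_P(p),\qquad\langle v,\zeta\rangle=O_P(p),\qquad\langle Wv,\zeta\rangle=o_P(p^{7/4}). \tag{A.12}$$
By (A.6) and (A.7), $\|n^{-1}\sum_k\Pi Z_k^2u\|=o(p)+O_P(p^{7/4}/\sqrt n)=o_P(p)$. Also $E|\langle v,\zeta'\rangle|^2\le2E|\langle Z_1v,\xi_2\rangle|^2=O(p^2)$, which applies in particular to $v=u$. This gives the first two statements.

For the third, write
$$\langle Wv,\zeta\rangle=n^{-3/2}\sum_{k_1,k_2,k_3}\langle Z_{k_1}v,\Pi Z_{k_2}Z_{k_3}u\rangle .$$
Each summand is $O(p^{5/2})$, and $p^{5/2}/\sqrt n=o(p^{7/4})$. This disposes of the terms with all indices equal. The terms with distinct indices have total second moment at most $C\sqrt p\,\|\Sigma\|E\|Z\|_F^2=O(p^3)$.

When exactly two indices agree, subtract from the summand its expectation over the repeated variable. Call that expectation $\bar h(Z)$, a linear function of the remaining variable. The differences form a degenerate sum, which contributes $O_P(p^{5/2}/\sqrt n)$. The part made of $\bar h$ has mean zero and variance at most $E|\bar h|^2$. There are three cases, and (A.6) applies to each.

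- If $k_2=k_3$, then $\bar h=\langle Zv,\Pi E[Z^2]u\rangle$. By (A.7), $E|\bar h|^2=o(p^{5/2})$.
- If $k_1=k_3$, then $\bar h=\operatorname{Tr}(AZ)$ with $A=E[Zu(Zv)^*]\Pi$. This matrix has rank at most $p$ and norm $O(\sqrt p)$, so $E|\bar h|^2=O(p^{5/2})$.
- If $k_1=k_2$, then $\bar h=\langle E[Z\Pi Z]v,Zu\rangle$. By Lemma 3 and (A.6), $E[Z\Pi Z]v=p^{3/2}\{Bv+o(1)\}$ in norm. Since $Bv$ is Schwartz, $E|\bar h|^2=o(p^{7/2})$.

This proves (A.12).

*Step 5: the bulk term.* We show that
$$\|\zeta\|^2=\tfrac52\beta p^{5/2}\{1+o_P(1)\}. \tag{A.13}$$
By (A.12) it suffices to treat $\zeta'$. We have
$$E\|\zeta'\|^2=(1-1/n)\big\{\operatorname{Tr}(E[Z^2]\Sigma)+E\langle\xi_2,Z_1Z_2\xi_1\rangle\big\}.$$
By Lemma 5(b), (A.10) and $\|\Sigma\|\le C\sqrt p$,
$$p^{-5/2}\operatorname{Tr}(E[Z^2]\Sigma)\to\tfrac32\beta\int_0^1\sqrt t\,h_*(t)\,dt=\tfrac52\beta .$$

The second term is a crossing, and we bound it by the method of Bandeira, Boedihardjo, and van Handel (2023). Let $A_\ell=E[\langle\psi_\ell,\xi\rangle Z]$. By duality and (A.6), $\|A_\ell\|_F^2\le Cp$. The term equals $E\langle\xi,\sum_\ell A_\ell Z\psi_\ell\rangle$. Applying (A.6) to each coordinate gives
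$$E\Big\|\sum_\ell A_\ell Z\psi_\ell\Big\|^2\le C\sqrt p\sum_\ell\|A_\ell\|_F^2=O(p^{5/2}).$$
So the crossing term is $O(p^2)$.

For the variance, let $W^-$ and $\zeta^-$ be $W$ and $\zeta'$ with the terms involving $Z_n$ deleted. Put
$$\delta=\zeta'-\zeta^-=n^{-1/2}(Z_nW^-u+W^-\xi_n).$$
The Efron–Stein inequality and (A.6) give
$$\operatorname{Var}\|\zeta'\|^2\le CnE\big\{|\langle\zeta^-,\delta\rangle|^2+\|\delta\|^4\big\}\le CE\big\{\|W^-\|^2\big(\sqrt p\,\|\zeta^-\|^2+p^2\|\delta\|^2\big)\big\}.$$
Here $E\|\zeta^-\|^2=O(p^{5/2})$ and $E\|\delta\|^2\le4\operatorname{Tr}(E[Z^2]\Sigma)/n=O(p^{5/2}/n)$. So the event $\|W^-\|^2\le p^{7/4}$ contributes $O(p^{19/4})$.

On the complementary event use $\|\zeta^-\|\le\|W^-\|^2+Cp^2$ and $\|\delta\|\le Cp\|W^-\|$. Since $E\|W^-\|^q=O(p^{3q/4})$ for every $q$, this event contributes $o(1)$. The variance is therefore $o(p^5)$, which proves (A.13).

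Next, write $W\zeta=P_mW\zeta+Q_mWP_m\zeta+Q_mWQ_m\zeta$. For fixed $m$, the first two terms are $O_P(p^{7/4})$ by (A.12). Applying (H2) and (A.13) to the third, we get
$$\|W\zeta\|=o_P(p^2). \tag{A.14}$$

*Step 6: expansion of the extreme eigenvalue.* Put $a=\langle u,Wu\rangle$, $y=\Pi Wu$ and $W'=\Pi W\Pi$. By (A.6), $a=O_P(1)$. The operators $\Pi H\Pi$ satisfy (H1) and (H2) with $\Pi B\Pi$ in place of $B$. So Lemma 4 gives $p^{-3/4}\|W'\|\to\sqrt{\beta_2}$ in probability.

Let $\lambda$ be an eigenvalue of $W$ with $|\lambda|=\|W\|$. By Theorem 1 and A2, $\lambda-W'$ is invertible with probability tending to one, and $\|(\lambda-W')^{-1}\|=O_P(p^{-3/4})$. The Schur complement equation $\lambda=a+\langle y,(\lambda-W')^{-1}y\rangle$ then gives
$$\lambda^2=a\lambda+\|y\|^2+\frac{\langle y,W'y\rangle}{\lambda}+\frac{\|W'y\|^2}{\lambda^2}+\frac{\langle W'y,(\lambda-W')^{-1}W'^2y\rangle}{\lambda^2}.$$

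We have $\|y\|^2=\|Wu\|^2-a^2$ and $W'y=\zeta-ay$. The first term on the right is $O_P(p^{3/4})$. The third is $o_P(p)$ by (A.12). The fourth is $\frac52p+o_P(p)$ by (A.13). The fifth is $o_P(p)$ by (A.13) and (A.14). Hence
$$\|W\|^2=\|Wu\|^2+\tfrac52p+o_P(p),$$
and (A.11) completes the proof. ∎

**Proof of Corollary 2.** By Lemma 1, $E\|\hat B-E\hat B\|_F^2=O(p/n)$. With Lemma 3 this gives $\|\hat B-B\|\to0$ in probability. By (A.7) and $\|F^2u\|\le Cp^{7/4}$,
$$\|\hat Bu-\beta u\|=o(p^{-1/2})+O_P(p^{1/4}/\sqrt n)=o_P(p^{-1/2}).$$
By A2, all eigenvalues of $\hat B$ other than $\hat\beta$ stay away from $\beta$. Expanding $u$ in the eigenbasis of $\hat B$ shows that $|\hat\beta-\beta|+\|\hat u-u\|=o_P(p^{-1/2})$, for a suitable phase of $\hat u$.

By the Cauchy–Schwarz inequality, replacing $\hat u$ by $u$ changes $n^{-1}\sum_kF_k\hat u\hat u^*F_k$ by at most $2p^{3/2}\|\hat B\|\|\hat u-u\|=o_P(p)$ in Frobenius norm. The resulting matrix is within $O(1)+O_P(p^{3/2}/\sqrt n)=o_P(p)$ of $\Sigma$. So $\hat\tau\to\tau$ in probability by (A.10). Theorem 3 and Slutsky's lemma give the result. ∎
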